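# On the Optimal Particle Lifetime in Diffusion-Based Molecular Timing Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diffusion-based molecular timing (DBMT) channel has been made tractable by assuming that particles dissipate after a bounded time. We treat the lifetime law as a design variable in the channel without time slots. Identical particles are released at arbitrary times, at average rate at most $\lambda$, and have independent Lévy delays and independent lifetimes. We prove that for every $\lambda>0$ a capacity-maximizing lifetime law exists, and that every such law is bounded. Thus immortal particles and exponential degradation are both strictly suboptimal at every release rate. As $\lambda\to0$, we determine the optimized capacity up to $o(\lambda^{3/2})$, and show that the deterministic lifetime $1/(2e\lambda)$ attains it to this order. As $\lambda\to\infty$, the optimized capacity has order $\lambda^{1/3}$. If the lifetime must be generated by a Markov chain with $n$ states, then for large $n$ and $\lambda$ the best capacity is $\min\{\lambda^{1/3},\sqrt n\}$, up to a factor polylogarithmic in $\lambda$.

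## I. Introduction

In a molecular timing (MT) channel, a message is carried by the release times of identical particles. The particles overtake one another, so the likelihood is a sum over all matchings of arrivals to releases [3], [4]. No formula is known for the capacity per unit time.

Farsad, Murin, Eckford and Goldsmith [1] avoided this difficulty by giving each particle a fixed finite lifetime and following each symbol with a guard interval of that length. The channel is then memoryless, and they bounded its capacity for one particle per slot. In [2] they obtained rates that grow polylogarithmically in the number of particles released together. They suggested enzymes as a way to realize the finite lifetime.

This leaves a basic question open. Is a bounded lifetime only a device that makes the channel tractable, or should an unrestricted designer also want it? Earlier work points both ways. Exponential degradation improves particular modulation and detection schemes by reducing interference [5], [6]. An optimal decoder, however, can extract information from late particles, and destroyed particles must still be paid for. Rose and Mian [4], who assume a finite mean delay, argue by data processing that particle loss can only reduce capacity. That argument does not extend to loss that depends on a particle's age, which the receiver cannot see. To our knowledge, the capacity of the unslotted channel has not previously been optimized over lifetime laws.

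We answer the question for independent particles, with arbitrary codes under a release-rate budget $\lambda$.

- **Every rate.** Each unbounded lifetime law, including the absence of degradation, gives the DBMT channel a strictly smaller capacity than some bounded law (Theorem 1). An optimal law exists and is bounded. The same holds for any bounded unimodal delay density $f$ with unbounded support, provided $\int f<1$ or $\limsup_{t\to\infty} t^2f(t)=\infty$.
- **Low rates.** For Lévy delays with scale $c$, the best lifetime adds the term $4\sqrt{ec/\pi}\,\lambda^{3/2}$ to the capacity expansion. The deterministic lifetime $1/(2e\lambda)$ attains this term, whatever the distance and the diffusion coefficient (Theorem 2).
- **High rates.** For Lévy delays, a deterministic lifetime attains the optimal order $\lambda^{1/3}$. With no degradation or exponential degradation, the capacity is at most polylogarithmic. A reaction network with $n$ states gives at most order $\sqrt n\ln^5\lambda$, and a long linear chain of reactions gives order $\min\{\lambda^{1/3},\sqrt n\}$ (Theorem 3).

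Theorem 1 compares two capacities without computing either. Its proof expresses the optimality conditions for the input through Papangelou intensities [7]. The converses in Theorems 2 and 3 use the point-process view of timing channels [8], and that of Theorem 3 also uses the covering method of [9]. The $\sqrt n$ law has two close antecedents. Aldous and Shepp [11] showed that an $n$-state lifetime has relative standard deviation at least $n^{-1/2}$. Baumann and Linnhoff-Popien [12] recently bounded the number of sharp oscillatory modes of a Markov network by its size. We need such a count for approximate eigenvalues, together with uniform control of the survival function. We derive both, starting from the cycle proof of the sector condition in [13].

Section II defines the model, and Section III shows that optimal lifetimes are bounded. Section IV treats low and high rates, and Section V concludes.

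***Notation:*** Logarithms are natural. A *configuration* $x$ is a finite multiset of times, $|x|$ is its size, and $(x*g)(u)=\sum_{s\in x}g(u-s)$. Functions of a delay vanish for $t\le0$. A *cell* is an interval $[j,j+1)$ with $j$ an integer. We use $H$, $h$, $I$ and $D(\cdot\|\cdot)$ for entropy, differential entropy, mutual information and divergence. For a discrete random configuration $U$, Gibbs' inequality gives
$$H(U)\le t\,\mathbb E|U|+\ln\sum_u e^{-t|u|},\tag{1}$$
where the sum is over the possible values of $U$.

## II. System Model and Problem Formulation

### A. The MT Channel with a General Lifetime

We assume the following.

**A1)** The two ends share a clock, release and arrival times are exact, and the medium is empty at time $0$.

**A2)** Each particle has a delay with density $f$ and a lifetime with law $\nu$ on $[0,\infty]$. All delays and lifetimes are independent of each other and of the input. If $\int f<1$, the missing mass represents particles that never reach the receiver.

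**A3)** A particle is detected and removed on arrival if its delay is smaller than its lifetime. The receiver sees only the unlabeled arrival times.

Put
$$S(t)=\nu((t,\infty]),\qquad g=fS,\qquad q=\int g,\qquad p=1-q.$$
The channel is determined by its *kernel* $g$, and $p$ is the loss probability. The law $\nu$ is *bounded* if $S(\tau)=0$ for some finite $\tau$. The deterministic lifetime of [1] is $\nu=\delta_\tau$, and no degradation is $\nu=\delta_\infty$.

We call $f$ *regular* if it is bounded, unimodal and of unbounded support. We then write $f^*=\sup f$, and choose the time unit so that $f$ is nonincreasing on $[1/2,\infty)$.

### B. The Diffusion-Based MT Channel

For one-dimensional diffusion over distance $r$ with coefficient $d$, the delay is Lévy with scale $c=r^2/(2d)$. Taking $c$ as the time unit,
$$f(t)=(2\pi t^3)^{-1/2}e^{-1/(2t)},\qquad \bar F(t)=\int_t^\infty f\sim\sqrt{2/(\pi t)}.\tag{2}$$
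This density is regular. To restore units, replace $\lambda$ by $\lambda c$, multiply times by $c$, and divide capacities by $c$. For an absorbing sphere in three dimensions, $f$ is a Lévy density multiplied by a constant less than one [15].

### C. Capacity Formulation

**Definition 1 (Code and Capacity).** A $(T,\mathsf R,\lambda)$ code consists of $\lceil e^{\mathsf RT}\rceil$ configurations in $[0,T)$, each with at most $\lambda T$ points, and a decoder that observes the set $Y$ of arrival times in $[0,T]$. The capacity $\mathsf C(\lambda,\nu)$ is the supremum of the rates $\mathsf R$ at which the average error probability can be made to vanish as $T\to\infty$.

From now on $T$ is an integer. Let $I_T(\lambda,g)$ be the supremum of $I(X;Y)$ over inputs with $\mathbb E|X|\le\lambda T$. Finitely supported inputs suffice, by rounding, truncation and the lower semicontinuity of mutual information. Define
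$$\overline{\mathsf C}(\lambda,\nu)=\limsup_{T\to\infty}I_T(\lambda,g)/T.$$

**Lemma 1.** *Let $f$ be regular and $\mathbb E|X|\le\lambda T$.*

*(a) If a deterministic rule splits $X$ into $X^a$ and $X^b$, with outputs $Y^a$ and $Y^b$, then $I(X;Y)\le I(X^a;Y^a)+I(X^b;Y^b)$.*

*(b) If $U$ is $X$ rounded down to multiples of $\Delta$, then $I(X;Y)\le H(U)+f^*\Delta\,\mathbb E|X|$. In particular, $I_T\le B_0T$ with $B_0=1+\lambda(1+f^*)$.*

*(c) Replacing $g=fS$ by $g'=fS'$ changes $I(X;Y)/T$ by an amount that tends to zero with $\|g-g'\|_1$, uniformly in $X$ and $T$.*

*(d) $\mathsf C\le\overline{\mathsf C}$. If $S(\tau)=0$, then $\mathsf C=\overline{\mathsf C}=\sup_T I_T/(T+\tau)$.*

*Proof:* Part (a) is the usual bound for parallel channels.

For (b), reveal $U$ and the labeled fate of every particle. A channel with densities $w(y|s)$ carries at most $\ln\int\sup_s w(y|s)\,dy$ nats. The upward variation of $g$ is at most $f^*$, so each particle contributes at most
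$$\ln\Big(p+\int\sup_{0\le s\le\Delta}g(t-s)\,dt\Big)\le\ln(1+f^*\Delta).$$
The bound on $I_T$ follows from $\Delta=1$ and (1) with $t=1$.

For (c), passing through $\min(g,g')$, we may assume $g'\le g$. Let $\epsilon=\int(g-g')$. Couple the outputs as $Y=Y'\cup Z$, where each particle belongs to $Z$ with probability $\epsilon$ and then has delay density $(g-g')/\epsilon\le f/\epsilon$. Marking the points of $Z$ in $Y$ costs at most $\lambda T\epsilon\ln(e/\epsilon)$ nats, which bounds $I(X;Y')-I(X;Y)$. Conversely, if $X_Z$ denotes the release times of the particles of $Z$, then
$$I(X;Y)-I(X;Y')\le I(X,Y';Z)\le I(X_Z;Z).$$
The argument for (b), with $\Delta=1$ and $t=\ln(1/\epsilon)$ in (1), bounds this by $\lambda T\epsilon\ln((1+f^*)/\epsilon^2)-T\ln(1-\epsilon)$.

In (d), the first claim is Fano's inequality. For the second, use the guard intervals of [1]. Slots of length $T+\tau$ form a memoryless channel, to which the coding theorem with an input cost applies [14, Ch. 7]. ∎

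## III. Optimal Lifetimes Are Bounded

**Theorem 1.** *Let $f$ be regular, let $\lambda>0$, and let $\nu$ be unbounded. Suppose that $p>0$ or $\limsup_{t\to\infty}t^2f(t)=\infty$. Then there is a bounded law $\nu'$ with*
$$\mathsf C(\lambda,\nu')>\overline{\mathsf C}(\lambda,\nu)\ge\mathsf C(\lambda,\nu).$$

**Corollary 1.** *Let $f$ be regular, with $\int f<1$ or $\limsup t^2f(t)=\infty$. This includes the DBMT channel in one and three dimensions. For every $\lambda>0$, the maximum $\mathsf C^*(\lambda)=\max_\nu\mathsf C(\lambda,\nu)$ is attained, and every maximizer is bounded.*

*Proof:* The laws on $[0,\infty]$ form a weakly compact set, and weak convergence implies $L^1$ convergence of the kernels. By Lemma 1(c), $\overline{\mathsf C}$ has a maximizer. It is bounded by Theorem 1, so it also maximizes $\mathsf C$ by Lemma 1(d). Theorem 1 excludes unbounded maximizers. ∎

We now prove Theorem 1. The idea is to remove a long, flat pedestal from $g$. Particles in the pedestal carry almost no information and act as background noise. The main task is to show that this noise harms an *optimal* input, about which little is known. In this section, the constants implied by $\lesssim$ depend only on $f$, $\nu$ and $\lambda$.

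### A. Removing a Pedestal

For large $L$, let $\eta=g(L)>0$. Define $\epsilon>0$ and a probability density $k$ by
$$\epsilon k(t)=\min\{g(t),\eta\}\,\mathbf 1\{t\ge1\}.$$
Then $k$ equals $\beta=\eta/\epsilon$ on $[1,L]$ and is nonincreasing afterwards. Hence $\beta\le1/(L-1)$. Also, $\epsilon\to0$ as $L\to\infty$.

Put $g_\theta=g-\theta\epsilon k$ for $0\le\theta\le1$. On $[1,\infty)$ we have $g_1=f\cdot(S-\eta/f)^+$, where the second factor is nonincreasing and vanishes from $L$ on. Thus $g_1$ is the kernel of a bounded law $\nu'$, and $g_\theta$ is the kernel of a mixture of $\nu$ and $\nu'$.

Write $p_\theta=p+\theta\epsilon$ and $q_\theta=1-p_\theta$. Then $p_\theta\ge\theta p_1$, and $q_\theta\ge q/2$ for large $L$. We let $L\to\infty$ along a sequence on which
$$\beta/p_1\to0.\tag{3}$$
This is automatic if $p>0$. If $p=0$, then $g=f$ and $\beta/p_1=\eta/\epsilon^2\le1/(f(L)(L-1)^2)$, so the tail hypothesis provides such a sequence.

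### B. Properties of Optimal Inputs

First consider a test input that releases $N_j$ particles at each integer time $j<T$, with the $N_j$ independent and uniform on $\{0,\dots,M\}$. Let $q'=\int_0^1g>0$. Given the input, the number of arrivals in cell $j$ has mean $q'N_j$ plus a function of $N_0,\dots,N_{j-1}$, and variance at most $M$. The Gaussian maximum-entropy bound and the chain rule give
$$I/T\ge\ln(M+1)-\tfrac12\ln\big(2\pi e(M/q'^2+1/12)\big)$$
for all $L$ and $\theta$. Fix $M$ so that this exceeds $B_0+1$.

Take any finitely supported $X_0$ with $\mathbb E|X_0|\le\lambda T$. Let $\mathcal X$ be the finite set of all sub-multisets of values of $X_0$ and of the test input. Let $J(\theta)$ be the maximum of $I(X;Y)$, for kernel $g_\theta$, over laws on $\mathcal X$ with $\mathbb E|X|\le\lambda T$. By Lemma 1(c), $J$ is continuous.

Fix $\theta\in(0,1)$, and let $X\sim P$ be a maximizer. There is a Lagrange multiplier $\mu\ge0$ such that $P$ maximizes $I-\mu\mathbb E|X|$ over all laws on $\mathcal X$. Comparison with the test input gives $\mu\ge\mu_0:=1/M$. Hence the constraint is active, and $\mathbb E|X|=\lambda T$.

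We next show that $X$ rarely has large bursts. Let $X^b$ consist of the particles in cells with more than $n_0$ releases. Deleting them keeps the input in $\mathcal X$, so optimality and Lemma 1(a) give $\mu_0\mathbb E|X^b|\le I(X^b;Y^b)$. Apply Lemma 1(b) with $1/\Delta=w:=\lceil4f^*/\mu_0\rceil$, and (1) with $t=\mu_0/2$. This yields
$$\frac{\mu_0}4\,\mathbb E|X^b|\le T\sum_{n>n_0}(n+1)^we^{-\mu_0n/2}.$$
Summing over $n_0\ge0$ shows that the cell counts of $X$ satisfy $\sum_j\mathbb EN_j^2\lesssim T$. Young's inequality for sequences now gives, for any function $\gamma$,
$$\mathbb E\int(X*\gamma)^2\lesssim T\|\gamma\|_*^2,\qquad \|\gamma\|_*:=\sum_{l\in\mathbb Z}\sup_{|t-l|\le1}|\gamma(t)|.\tag{4}$$
In particular, the mean arrival intensity $m=X*g_\theta$ satisfies $\mathbb E\int m^2\lesssim T$, since $\|f\|_*<\infty$.

### C. The Marginal Value of a Particle

Integrals over arrival times are now taken on $[0,T]$. Let $dy$ be the measure on finite subsets of $[0,T]$ that is Lebesgue measure on increasing tuples of each length.

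For $x=\{s_i\}$, let $p_i\ge p_\theta>0$ be the probability that particle $i$ is not received by time $T$. The output density $W_x(y)$ is a sum over assignments of the points $v\in y$ to distinct particles. An assigned particle contributes a factor $g_\theta(v-s_i)$, and an unassigned one contributes $p_i$. Writing $x-i$ for deletion of a particle and $y+u$ for insertion of a point, we have
$$W_x(y+u)=\sum_ig_\theta(u-s_i)W_{x-i}(y),\qquad W_x\ge p_iW_{x-i}.\tag{5}$$
Let $\bar W=\sum_xP(x)W_x$. These densities are bounded and supported on a set of finite measure. Together with (5), this makes the logarithmic integrals below absolutely convergent. Define
$$\Lambda(u)=\frac{W_X(Y+u)}{W_X(Y)},\qquad\bar\Lambda(u)=\frac{\bar W(Y+u)}{\bar W(Y)},\qquad r=\frac{\Lambda}{\bar\Lambda},$$
with $r=1$ where $\bar\Lambda=0$. By (5),
$$\mathbb E[\Lambda|X]=m,\qquad\mathbb E[\Lambda|Y]=\bar\Lambda,\qquad\mathbb E[r|Y]=1.\tag{6}$$

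The Kuhn–Tucker conditions state that $D(W_x\|\bar W)-\mu|x|$ attains its maximum over $\mathcal X$ at every $x$ in the support of $P$. For such $x$ and each of its particles,
$$\mu\le D(W_x\|\bar W)-D(W_{x-i}\|\bar W).$$
Evaluate this difference by conditioning on the fate of particle $i$. The event that it is not received contributes $-p_iD(W_{x-i}\|W_x)\le0$. Therefore
$$\begin{aligned}\mu|x|&\le\iint\sum_ig_\theta(u-s_i)W_{x-i}(y)\ln\frac{W_x(y+u)}{W_{x-i}(y)\,\bar\Lambda(u)}\,du\,dy\\&\le\iint W_x(y+u)\ln\frac{m(u)}{\bar\Lambda(u)}\,du\,dy,\end{aligned}$$
where the second step is Jensen's inequality with the weights supplied by (5). Averaging over $x$ gives
$$\mu_0\lambda T\le\mathbb E\int\Lambda\ln(m/\bar\Lambda).\tag{7}$$

We use (7) to show that $r$ is not close to $1$. Let $\tilde k=k+\beta\mathbf 1_{(0,1)}$, which is nonincreasing on $(0,\infty)$. For constants $K$ and $b$ chosen below, put
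$$\psi=(Y*\tilde k)/q_\theta,\qquad\mathcal A=\{u:\psi(u)<b\},\qquad m_K=\min(m,K),\qquad\phi=m_K\mathbf 1_{\mathcal A^c}.$$
Since $\tilde k(0)=0$, the quantity $\alpha=\mathbb E\int_{\mathcal A}\Lambda=\mathbb E\int_{\mathcal A}\bar\Lambda$ is the mean of the number $N$ of points $v\in Y$ with $\psi(v)<b$.

To bound $N$, write $\tilde k$ as a mixture, of total mass $1+\beta$, of the boxes $l^{-1}\mathbf 1_{(0,l)}$ with $l\ge L$. If $T$ is large given $L$, the boxes with $l\le T$ have mass at least one. For each such $l$, covering $[0,T]$ by at most $2T/l$ intervals shows that the $N$ points contain at least $(N^2l/(2T)-N)/2$ pairs at distance less than $l$. Summing $\psi$ over the $N$ points gives $bN\ge N^2/(4T)-N/(2L)$. Thus $\alpha\le5bT$ once $L\ge2/b$.

Now split the right side of (7) into three terms. By (6) and the inequalities $\ln z\le\sqrt z$ and $\ln z\le z-1$,
$$\begin{aligned}\mathbb E\int\Lambda\ln(m/m_K)&\le K^{-1}\,\mathbb E\int m^2\lesssim T/K,\\
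\mathbb E\int_{\mathcal A}\Lambda\ln(m_K/\bar\Lambda)&\le\mathbb E\int_{\mathcal A}\sqrt{K\bar\Lambda}\le\sqrt{KT\alpha},\\
\mathbb E\int_{\mathcal A^c}\Lambda\ln(m_K/\bar\Lambda)&\le\mathbb E\int_{\mathcal A^c}(m_Kr-\Lambda)\le\mathbb E\int\phi(r-1)+\alpha.\end{aligned}$$
Choose $K$ large and then $b$ small, independently of $L$, $\theta$, $T$ and $X_0$. With $\kappa=\mu_0\lambda/2$ we obtain
$$\mathbb E\int\phi\,(r-1)\ge\kappa T.\tag{8}$$

### D. The Gain from Removing the Pedestal

Keep $P$ fixed and differentiate in $\theta$. The density $W_x$ is a polynomial in $\theta$, and $|\partial_\theta W_x|/W_x$ is locally bounded for $\theta\in(0,1)$. Hence $\partial_\theta I=\sum_xP(x)\int\partial_\theta W_x\ln(W_x/\bar W)\,dy$. Increasing $\theta$ moves probability $\epsilon k(u-s_i)\,du\,d\theta$ from the arrival of particle $i$ at $u$ to its non-reception. Therefore
$$\partial_\theta I=-\epsilon\,\mathbb E\int G\ln r,\qquad G(u)=\sum_{i\text{ not received}}\frac{k(u-s_i)}{p_i}.\tag{9}$$

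We claim that $G$ is close to $\psi$, which depends only on $Y$. Given $X$, both are sums of independent terms. Their conditional variances integrate to at most $|X|\beta/p_\theta$ and $|X|\beta(1+\beta)/q_\theta$, respectively. Their conditional means differ by $X*\gamma$, where $\gamma=k-\tilde k*g_\theta/q_\theta$. Since $\tilde k$ has total variation $2\beta$ and $\|\tilde k\|_*\lesssim1$,
$$\|\gamma\|_*\le\int\frac{g_\theta(t)}{q_\theta}\|k-\tilde k(\cdot-t)\|_*\,dt\lesssim\int f(t)\min\{1,\beta(1+t)\}\,dt,$$
which tends to zero as $L\to\infty$. By (3) and (4), there are numbers $\delta_L\to0$, independent of $\theta$, $T$ and $X_0$, such that
$$\mathbb E\int(G-\psi)^2\le\delta_LT/\theta,\qquad\mathbb E\int G^2\lesssim T/\theta.\tag{10}$$

For every $B>0$, two applications of $\ln z\le z-1$ give
$$G\ln r\le G\ln(G/B)-G+Br\le(G-B)^2/B+B(r-1).\tag{11}$$
Take $B=\psi+a-\zeta\phi$, where $\zeta=\min\{b/(2K),\kappa b/(24K^2)\}$ and $a=\zeta\kappa/12$. Then $B\ge a$ everywhere, and $B\ge b/2$ where $\phi>0$. Consequently,
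$$\begin{aligned}\mathbb E\int G\ln r&\le\frac3a\,\mathbb E\int(G-\psi)^2+3aT+\frac{6\zeta^2K^2}bT-\zeta\kappa T\\&\le\Big(\frac{3\delta_L}{a\theta}-6a\Big)T,\end{aligned}\tag{12}$$
where we used (8) and the identity $\mathbb E[(\psi+a)(r-1)]=0$, which follows from (6).

For small $\theta$ we use a cruder bound. The first inequality in (11) with $B=1$ gives $G\ln r\le G^{3/2}+r$. Since $\mathbb E\int G\le\lambda T$, the Cauchy–Schwarz inequality and (10) give $\mathbb E\int G\ln r\le C_1T/\sqrt\theta$, with $C_1\lesssim1$.

Choose $\theta_0>0$ with $3a(1-\theta_0)-2C_1\sqrt{\theta_0}\ge a$. Then choose $L$ so large that $\delta_L\le a^2\theta_0$. The lower right Dini derivative of $J$ at $\theta$ is at least the value (9) for a maximizer at $\theta$. It is therefore at least $-C_1\epsilon T/\sqrt\theta$ on $(0,\theta_0)$, and at least $3a\epsilon T$ on $[\theta_0,1)$. As $J$ is continuous,
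$$J(1)\ge J(0)+a\epsilon T.$$
Since $X_0$ was arbitrary, $I_T(\lambda,g_1)\ge I_T(\lambda,g)+a\epsilon T$ for all large $T$. Lemma 1(d) gives $\mathsf C(\lambda,\nu')\ge\overline{\mathsf C}(\lambda,\nu)+a\epsilon$, which proves Theorem 1. ∎

*Remark 1:* By Corollary 1 and Lemma 1(d), the construction of [1] approaches the best capacity over all lifetime laws, once it is allowed long slots, freely timed releases within a slot, and a bounded random lifetime.

## IV. Bounds on the Optimized Capacity of the DBMT Channel

In this section $f$ is given by (2), and implied constants are absolute.

### A. An Intensity Bound

Call a particle *pending* if it has been released and has not arrived, whether or not it is still alive. A pending particle of age $t$ arrives at rate
$$\chi(t)=\frac{g(t)}{1-\int_0^tg}\le\frac{f(t)}{\bar F(t)}\le\chi^*<\infty.$$
Let $\rho(u)=\sum_{i\text{ pending}}\chi(u-s_i)$, let $m=X*g$, and let $d(a,b)=a\ln(a/b)-a+b\le(a-b)^2/b$.

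**Lemma 2.** *Let $U$ be a function of $X$, and let $m_U$ be a positive function on $[0,T]$ determined by $U$. Then*
$$I(X;Y)\le H(U)+\mathbb E\int d(\rho,m_U)\le H(U)+\mathbb E\int d(m,m_U)+\chi^*T.$$

*Proof:* The divergence of a point process with natural intensity $\hat\rho$ from the Poisson process with intensity $m_U$ is $\mathbb E\int d(\hat\rho,m_U)$ [16, Ch. VI]. Given $X$, the natural intensity of $Y$ is a conditional expectation of $\rho$. Bounding $I(X;Y|U)$ by the average divergence and using convexity gives the first inequality. For the second, $\mathbb E[\rho|X]=m$ and $\operatorname{Var}(\rho|X)\le\chi^*m$. Hence $\mathbb E[d(\rho,m_U)|X]-d(m,m_U)=\mathbb E[d(\rho,m)|X]\le\chi^*$. ∎

### B. Low Release Rates

**Theorem 2.** *For the DBMT channel (2), as $\lambda\to0$,*
$$\mathsf C^*(\lambda)=\lambda\Big(\ln\frac e\lambda-h(f)\Big)+4\sqrt{\frac e\pi}\,\lambda^{3/2}+o(\lambda^{3/2}).$$
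*The deterministic lifetime $1/(2e\lambda)$ gives the same expansion. Without degradation, the capacity is at most $\lambda(\ln(e/\lambda)-h(f))+o(\lambda^{3/2})$.*

*Proof:* Let $\ell=\ln(1/\lambda)$, and define
$$\Psi(g)=q\ell+\int g\ln g+p\ln p,$$
so that $\Psi(f)=\ell-h(f)$.

*Step 1: maximizing $\Psi$.* For a deterministic lifetime $\tau$, we have $\Psi(g)-\Psi(f)=\bar F(\tau)(h_\tau-\ell)$, where $h_\tau$ is the differential entropy of the delay conditioned to exceed $\tau$. The function $h_\tau$ is continuous, and comparison with a Pareto density gives $h_\tau=\ln(2\tau)+3+o(1)$. Only large $\tau$ can therefore give a positive difference. The function $\sqrt{2/(\pi\tau)}\ln(2e^3\lambda\tau)$ has maximum $4\sqrt{e\lambda/\pi}$, attained at $\tau=1/(2e\lambda)$.

Every kernel is a mixture of deterministic ones, $\Psi$ is convex, and $p$ is affine. Hence, whenever $\delta\to0$ with $\lambda$,
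$$\sup_\nu\,[\Psi(g)+\delta p]=\Psi(f)+(4+o(1))\sqrt{e\lambda/\pi}.\tag{13}$$

*Step 2: achievability.* Take $\tau=1/(2e\lambda)$ and a Poisson input of rate $\lambda$ on $[0,T-\tau)$. The output is Poisson with intensity at most $\lambda q$, so its entropy is at least $\lambda q(T-\tau)(1-\ln\lambda q)$. Keeping only the true assignment in $W_X(Y)$ gives $\mathbb E\ln W_X(Y)\ge\lambda(T-\tau)(\int g\ln g+p\ln p)$. Thus
$$\mathsf C(\lambda,\delta_\tau)\ge\lambda\big(\Psi(g)+q-q\ln q\big)=\lambda\big(1+\Psi(g)-O(p^2)\big).$$
Since $p^2=O(\lambda)$, Step 1 gives the required lower bound.

*Step 3: separated inputs.* Fix any $\nu$, and suppose that releases are at least $D\ge1$ apart. Apply Lemma 2 with constant $U$ and $m_U=\lambda$. Since $\int g\ln\chi=\int g\ln g+q+p\ln p$,
$$I(X;Y)\le\lambda T+\Psi(g)\,\mathbb E|X|+\Xi+o(T),\qquad\Xi=\mathbb E\sum_{i\text{ received}}\ln\frac{\rho(v_i)}{\chi(v_i-s_i)}.\tag{14}$$
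Here $v_i$ is the arrival time of particle $i$. The error from stopping at time $T$ is $o(T)$ uniformly in $X$, because the releases are separated.

Given the labeled past and an arrival at $v$, the arriving particle is the pending particle $i$ with probability $\chi(v-s_i)/\rho(v)$. So $\Xi$ is at most the expected length of any code for these identities. We encode the number $R_i$ of pending particles released after particle $i$. Give probability $1-\lambda$ to $R=0$, and $\lambda/(R(R+1))$ to each $R\ge1$.

Since $R_i\le v_i-s_i$, delays longer than $t_1=\lambda^{-1.2}$ cost $O(\ell\lambda^{0.6})$ per particle. A shorter delay costs $O(\lambda)$ if $R_i=0$ and $O(\ell)$ otherwise. Consider a particle released $s\le t_1$ time units after particle $i$. The probability that it is pending when particle $i$ arrives is at most
$$\int_s^\infty f(t)\big(\bar F(t-s)+p\big)\,dt\lesssim\varpi(s):=\big(s^{-1}+ps^{-1/2}\big)\mathbf 1\{s\le t_1\}.$$
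Therefore
$$\Xi\lesssim\ell\lambda^{1.6}T+\ell\,\mathbb E\sum_{s_i<s_j}\varpi(s_j-s_i).\tag{15}$$
By separation, the pairs containing any one particle contribute $O(\Gamma/D)$ to this sum, where $\Gamma=\ell+p\lambda^{-0.6}$.

*Step 4: general inputs.* Call a particle *$D$-crowded* if another release lies within distance $D$, where $1\le D\le\lambda^{-0.7}$. Let $X^b$ consist of these particles. After rounding to integers, $X^b$ splits into clusters of $j\ge2$ points, each with at most $(D+2)^{j-1}$ shapes for a given starting point. For $e^{-t}=O(\lambda)$, the logarithmic term in (1) is therefore $O(\lambda^2DT)$.

Put $\mu=\max\{\Psi(g),\Psi(f)-1\}$. Apply Lemma 1(b) to $X^b$, with $\Delta=1$ and $t=\mu-1-f^*$. Apply (14) to the remaining particles. Lemma 1(a) gives
$$I(X;Y)\le\lambda(1+\mu)T-\mathbb E|X^b|+O(\lambda^2DT)+\Xi+o(T).\tag{16}$$

First take $D=\lambda^{-0.7}$. The pair sum in (15) is $O(\lambda^{1.7}\Gamma T)$, so
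$$\Xi\le C_2\,\ell\,(\lambda^{1.6}+p\lambda^{1.1})T=:\Xi_0$$
for an absolute constant $C_2$. By (16), for large $T$, either $I(X;Y)\le\lambda(1+\mu)T+\Xi_0$, or the mean number of $\lambda^{-0.7}$-crowded particles is $O(\lambda^{1.3}T)$.

In the second case, apply (16) again with $D=\lambda^{-0.4}$. Pairs containing no $\lambda^{-0.7}$-crowded particle contribute $O(\lambda^{1.7}\Gamma T)$, as before. The other pairs contribute $O(\lambda^{1.3}T\cdot\lambda^{0.4}\Gamma)$, which is the same order. In both cases we obtain
$$\overline{\mathsf C}(\lambda,\nu)\le\lambda\big(1+\mu+O(\ell\lambda^{0.1})\,p\big)+O(\ell\lambda^{1.6}).$$
The converse for $\mathsf C^*$ now follows from (13). The last claim of the theorem is the case $g=f$, $p=0$. ∎

### C. High Release Rates

We now also ask how complex the degradation chemistry has to be.

**Definition 2 ($n$-State Lifetime).** A lifetime has $n$ states if $S(t)=\alpha e^{tQ}\mathbf 1$, where $\alpha$ is a probability row vector and $Q$ is an $n\times n$ matrix with nonnegative off-diagonal entries and nonpositive row sums.

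This covers every first-order reaction network on $n$ detectable states, with arbitrary rates and cycles. The case $n=1$ covers exponential degradation and no degradation. A chain of $n$ equal steps gives the Erlang law. The next lemma shows that the shifts of $S$ effectively span only about $\sqrt n$ dimensions.

**Lemma 3.** *Let $Q$ be as in Definition 2, and let $0<\epsilon\le1/(2n)$. There is a space $\mathcal V$ of complex functions on $[1,2]$, of dimension $O(\sqrt n\ln^2(1/\epsilon))$, such that for every subprobability vector $\alpha$, the function $\alpha e^{tQ}\mathbf 1$ is uniformly within $\epsilon$ of $\mathcal V$.*

*Proof:* Let $A=Q-\mathrm{Id}$ and $\pi=n^{-1}\mathbf 1^{\mathsf T}(-A)^{-1}$. The vector $\pi$ is positive and has mass at most one. We work in complex $L^2(\pi)$, and put $\mathcal E(v)=-\operatorname{Re}\langle Av,v\rangle$.

*Step 1: sector bounds.* Add a vertex $0$, with $v_0=0$. The flows $F_{xy}=\pi_xA_{xy}$ for $x\ne y$, $F_{x0}=-\pi_x(A\mathbf 1)_x$ and $F_{0y}=1/n$ form a circulation, and
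$$\langle Av,v\rangle=\sum_{x\ne y}F_{xy}(v_y-v_x)\bar v_x.$$
Decompose $F$ into at most $(n+1)^2$ positively weighted simple cycles. For a closed sequence of $j$ complex numbers $w_l$ with increments $\Delta_l$, the sum $\sum_l\Delta_l\bar w_l=\sum_l\Delta_l(\bar w_l-\bar w_0)$ has real part $-\frac12\sum|\Delta_l|^2$ and modulus at most $\frac j2\sum|\Delta_l|^2$. Thus $\mathcal E\ge0$ and
$$|\operatorname{Im}\langle Av,v\rangle|\le2n\,\mathcal E(v).\tag{17}$$

Let $K=\lceil\sqrt n\ln2n\rceil$ and $k=\lceil7\sqrt n\rceil$. The cycles longer than $K$ contain at most $(n+1)^3$ arcs of $K$ vertices. A random sample of $k$ vertices misses a given arc with probability at most $e^{-kK/(n+1)}<(n+1)^{-3}$. Hence some set $\mathcal H$ of at most $k$ vertices meets every such arc. If $v$ vanishes on $\mathcal H$, its values along each cycle split into closed sequences of length at most $K$. Therefore
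$$|\operatorname{Im}\langle Av,v\rangle|\le K\mathcal E(v)\quad\text{whenever }v|_{\mathcal H}=0.\tag{18}$$

*Step 2: counting approximate eigenvalues.* For $a\ge1$, consider the boxes
$$\mathcal B_j=\{|\operatorname{Re}z|\le a,\ ja\le\operatorname{Im}z\le(j+1)a\},\qquad j\in\mathbb Z.$$
Call a box *bad* if $\|(A-z)v\|<a$ for some $z$ in it and some unit vector $v$. In that case $\|(A-i\omega)v\|\le2a$ with $\omega=\operatorname{Im}z$.

Put $N=2k+2$, $\Delta=32a(1+\ln N)$ and $W=a(20N+8K+1)$. Suppose there are $N$ such pairs $(\omega_j,v_j)$ with $\omega_1\ge W$ and $\omega_{j+1}-\omega_j\ge\Delta$. Each has $\mathcal E(v_j)\le2a$, so the Cauchy–Schwarz inequality for $\mathcal E$ gives $|\langle Av_j,v_l\rangle+\langle v_j,Av_l\rangle|\le4a$. It follows that $|\omega_j-\omega_l|\,|\langle v_j,v_l\rangle|\le8a$. Since $\omega_j\le|\omega_j-\omega_l|+\sqrt{\omega_j\omega_l}$, for $j\ne l$ we get
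$$|\langle Av_j,v_l\rangle|\le10a+\frac{8a\sqrt{\omega_j\omega_l}}{\Delta|j-l|}.$$
Also $\operatorname{Im}\langle Av_j,v_j\rangle\ge\omega_j-2a$. Hence, for $v=\sum\xi_jv_j$ with $\sum|\xi_j|^2=1$,
$$\operatorname{Im}\langle Av,v\rangle\ge\tfrac12\sum_j\omega_j|\xi_j|^2-10aN>4aK.$$
The nonnegative form $\xi\mapsto\mathcal E(v)$ has trace at most $2aN$, so it has $k+1$ eigenvalues that are at most $4a$. The span of the corresponding eigenvectors contains a unit vector $\xi$ with $v|_{\mathcal H}=0$. This contradicts (18).

Negative frequencies are handled by conjugation. The number of bad boxes is therefore $O((W+N\Delta)/a)=O(\sqrt n\ln2n)$.

*Step 3: contour integration.* Let $\Omega$ be the union of the bad boxes and the region $\{\operatorname{Re}z\le-a,\ |\operatorname{Im}z|\le5n|\operatorname{Re}z|\}$. The norm of the resolvent is at most the reciprocal of the distance to the numerical range. By (17), the bad boxes lie in $|\operatorname{Im}z|\le6na$, and $\|(z-A)^{-1}\|\le1/a$ outside the interior of $\Omega$.

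Since $\alpha(-A)^{-1}\le n\pi$ entrywise and $-A(z-A)^{-1}=\mathrm{Id}-z(z-A)^{-1}$, we have $|\alpha(z-A)^{-1}\mathbf 1|\le n(1+|z|/a)$ on $\partial\Omega$. Now write
$$\alpha e^{tQ}\mathbf 1=\frac{e^t}{2\pi i}\int_{\partial\Omega}e^{zt}\,\alpha(z-A)^{-1}\mathbf 1\,dz.$$
For $t\in[1,2]$, the part of the contour with $\operatorname{Re}z\le-a$ contributes $(2na)^{O(1)}e^{-a}$. The rest lies on the boundaries of bad boxes. On $\mathcal B_j$, write $e^{zt}=e^{ijat}e^{(z-ija)t}$, and replace the second factor by its Taylor polynomial of degree $\lceil10a\rceil$. The error is $O(e^{-a})$, because $|(z-ija)t|\le3a$.

Let $\mathcal V$ be spanned by the functions $t^le^{(1+ija)t}$ with $\mathcal B_j$ bad and $l\le\lceil10a\rceil$. Taking $a$ to be a large multiple of $\ln(1/\epsilon)$ completes the proof. ∎

**Theorem 3.** *For the DBMT channel (2) and $\lambda\ge27$:*

*(a) $\lambda^{1/3}\lesssim\mathsf C(\lambda,\delta_1)\le\mathsf C^*(\lambda)\lesssim\lambda^{1/3}$.*

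*(b) Every $n$-state lifetime satisfies $\mathsf C(\lambda,\nu)\lesssim\sqrt n\ln^5\lambda$.*

*(c) For $n\ge36$, the $n$-state Erlang lifetime with mean one satisfies $\mathsf C(\lambda,\nu)\gtrsim\min\{\lambda^{1/3},\sqrt n\}$.*

*Proof: Lower bounds.* Let $\delta=\max\{\lambda^{-1/3},2/\sqrt n\}\le1/3$, with $n=\infty$ for the deterministic lifetime. Let $M=\lfloor2\lambda\delta\rfloor$, so that $M\delta^2\ge1$. Use random codewords of independent uniform signs $\xi_j$. Release $M$ particles at time $2j\delta$ if $\xi_j=-1$, and at time $(2j+1)\delta$ if $\xi_j=1$.

Let $Z_j$ count the arrivals in $2j\delta+[1-\delta,1+2\delta]$. Extending the transmission to negative times makes $(\xi_j,Z_j)$ stationary and ergodic. This almost surely changes only finitely many $Z_j$, since the lifetime has finite mean. Center $Z_j$ at its stationary mean, and put $w(s)=\int_{1-\delta-s}^{1+2\delta-s}g$.

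By Chebyshev's inequality, $S\ge3/4$ before $1-\delta$ and $S\le1/4$ after $1+\delta$. Since $f$ decreases on $[1/3,\infty)$,
$$\mathbb E\,\xi_0Z_0=\frac M2\Big(\int_{1-2\delta}^{1-\delta}g-\int_{1+\delta}^{1+2\delta}g\Big)\ge\frac{M\delta f(1)}4.$$
The function $w$ has total variation at most $6\delta f^*$, and $\sum_{l\in\mathbb Z}w(l\delta)\le3$. The law of total variance gives
$$\mathbb EZ_0^2\le(3M\delta f^*)^2+3M\lesssim M^2\delta^2.$$
Decode by thresholding $\sum_j\xi_jZ_j$. Apply the ergodic theorem to the transmitted codeword and Hoeffding's inequality to the others. Any rate below $(\mathbb E\xi_0Z_0)^2/(2\mathbb EZ_0^2)$ nats per symbol is then achievable. This is of order $1/\delta$ per unit time, which proves (c) and the lower bound in (a).

*Upper bound in (a).* By Lemma 1(c), we may assume that $S$ is smooth. Let $y=\sqrt{1+m}$. Since $S$ is nonincreasing, the Cauchy–Schwarz inequality gives
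$$m'\le X*(f'S)\le\sqrt m\,\sqrt{X*(f'^2/f)}.$$
Now $\int f'^2/f<\infty$ and $y\ge y(0)=1$. Hence the total variation of $y$ on $[0,T]$ is $O(\sqrt{T|X|})$, and its mean is $O(T\sqrt\lambda)$. Let $V_j$ be one plus the variation of $y$ on cell $j$, rounded up. On that cell, $y-\lfloor y(j)\rfloor$ is a difference of two monotone functions with values in $[0,V_j]$.

The monotone functions from $[0,1]$ to $[0,1]$ can be covered by $e^{O(1/\epsilon)}$ brackets of $L^2$ width $\epsilon$ [10, Thm. 2.7.5]. Thus, given $V_j$ and $\lfloor y(j)\rfloor$, a list of $e^{O(V_j^{2/3})}$ functions contains some $y^+\ge y$ with $\int(y^+-y)^2\le V_j^{2/3}$ on the cell. Let $U$ record $V_j$, $\lfloor y(j)\rfloor$ and $y^+$ for every cell, and put $m_U=(y^+)^2$.

The first two items cost $O(\ln(1+V_j))$ nats per cell when the second is coded by its increments. Also $d(m,m_U)\le8(y^+-y)^2+8$. Lemma 2 and Jensen's inequality give
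$$I(X;Y)\lesssim\sum_j\mathbb EV_j^{2/3}\lesssim T\lambda^{1/3}.$$

*Proof of (b).* By (a), we may assume $n\le\lambda$. First remove the particles in cells with more than $\lambda^3$ releases. By Lemma 1(b) with $\Delta=1/\lceil\lambda\rceil$ and (1) with $t=1/\lambda$, they carry at most
$$T\Big(f^*+1+\sum_{j>\lambda^3}(j+1)^{\lceil\lambda\rceil}e^{-j/\lambda}\Big)=O(T)$$
nats. By Lemma 1(a), we may thus assume that each cell has at most $\lambda^3$ releases. Then $m\lesssim\lambda^3$.

Let $\epsilon=\lambda^{-6}$, and choose $t_0$ of order $1/\ln\lambda$ so that $f\le\epsilon$ on $(0,3t_0]$. Divide time into windows of length $t_0$. Particles whose age $s$ at the start of a window is below $2t_0$, including those released inside it, contribute $O(1)$ to $m$ there.

For $s\ge2t_0$, the density $f$ is analytic and bounded by $8s^{-3/2}$ on the disc $|z-s|\le3s/4$. Hence, for $0\le t\le t_0$, the function $f(s+t)$ is within $\epsilon s^{-3/2}$ of a polynomial in $t$ of degree $O(\ln\lambda)$. Moreover,
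$$S(s+t)=\big(\alpha e^{(s-t_0)Q}\big)e^{(t_0+t)Q}\mathbf 1.$$
By Lemma 3 applied to $t_0Q$, this function is within $\epsilon$ of a space of dimension $O(\sqrt n\ln^2\lambda)$ that does not depend on $s$.

Multiply these approximations, sum over the particles, and take real parts. On each window, $m$ is then uniformly within $O(1)$ of a fixed real space of dimension $O(\sqrt n\ln^3\lambda)$. In the supremum norm, a ball of radius $O(\lambda^3)$ in this space has a $1$-net of log-cardinality $O(\sqrt n\ln^4\lambda)$.

Let $U$ record the net point nearest to $m$ in each window. Let $m_U$ be that point plus an absolute constant large enough that $m_U\ge1$. Then $d(m,m_U)=O(1)$ and $H(U)\lesssim T\sqrt n\ln^5\lambda$. Lemma 2 completes the proof. ∎

*Remark 2:* Up to constants and powers of $\ln\lambda$, sending $\mathsf R\gg1$ nats per diffusion time $c$ requires $\mathsf R^3$ particles per diffusion time and $\mathsf R^2$ internal states per particle. These resources also suffice. In particular, one-step enzymatic degradation cannot replace a sharp lifetime at high rates, however its rate constant is tuned.

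## V. Conclusions

A bounded lifetime was introduced in [1] to make the DBMT channel memoryless. We have shown that, for independent particles with a common lifetime law, it is also necessary for maximal capacity at every release rate. A deterministic lifetime is optimal up to $o(\lambda^{3/2})$ at low rates, and within a constant factor at high rates. The high-rate gain raises the capacity from polylogarithmic order to $\lambda^{1/3}$, and realizing it with first-order reactions takes about $\lambda^{2/3}$ states.

We have not shown that the optimal law is exactly deterministic at a fixed rate. The sharp high-rate constant and the correct logarithmic factor in Theorem 3(b) also remain open.
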